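# The size of disaggregate DC piecewise-affine models

Claude

*Autonomous unpublished manuscript*

**Abstract** A disaggregate cutting-plane model of a difference-of-convex (DC) function is a signed sum of maxima of affine functions, the cuts. We study how many cuts a continuous piecewise-affine function on $\mathbb R^n$ requires when the DC decomposition and the disaggregation are both chosen optimally. We characterize this number, up to a square, by the cost of writing the gradient as a linear combination of indicators of polyhedra. In particular, $q^3$ cuts suffice in every dimension for a function with $q$ convex polyhedral pieces having disjoint interiors. For a maximum of $s$ concave functions with $p$ affine terms in all, inclusion–exclusion uses $p\,2^{s-1}$ cuts, and we give an explicit example with $p=3s-2$ that needs $2^{s-1}$. If the model error may have Lipschitz constant a fixed fraction $\eta\in(0,1/3]$ of that of the terms, the worst-case size is $2^{\Theta(\sqrt s)}$, up to the factor $p$. We also prove lower bounds for the sum of the $k$ largest coordinates.

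**Keywords** DC optimization · Cutting plane · Disaggregate bundle · Piecewise concave · Lower bounds

**Mathematics Subject Classification** 90C26 · 52B11 · 68Q17

## 1 Introduction

We are concerned with the models used to solve

$$\min_{x\in\mathbb R^n} f(x),\qquad f=f_1-f_2, \tag{1}$$

where $f_1$ and $f_2$ are convex. The bundle methods of Gaudioso, Giallombardo, Miglionico and Bagirov [9] and of Joki et al. [13] replace each component by a maximum of affine functions. When a component is a sum, it is customary to keep one bundle per summand [7]. This can save a great deal: the $\ell_1$ norm needs $2^n$ cuts in a single bundle, but only $2n$ in separate ones. Every choice of decomposition, summands and cuts leads to a function of the following type.

**Definition 1** A *model* is a function

$$M(x)=\sum_{r=1}^{R}\sigma_r\max_{j\in J_r}\ell_{rj}(x),\qquad \sigma_r\in\{-1,1\}, \tag{2}$$

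where the *cuts* $\ell_{rj}$ are affine. Each maximum is a *bundle*, and the *size* of the model is $\sum_r|J_r|$. For a continuous piecewise-affine function $f$, we denote by $K(f)$ the least size of a model equal to $f$ on $\mathbb R^n$.

It is observed in [9] that the two-bundle model is a maximum of concave piecewise-affine functions, a class for which a minimization method is given in [8]. Limiting the size of the bundles is left there as future work. We ask the converse question: which functions, and in particular which maxima of concave functions, admit a small model at all? For concave $h_1,\dots,h_s$, the usual decomposition

$$\max_i h_i=\max_i\sum_{j\ne i}(-h_j)-\sum_j(-h_j) \tag{3}$$

is short. However, its first component has maxima nested inside a maximum, so it is not of the form (2).

Wang and Sun [21] proved that every continuous piecewise-affine function has a model with at most $n+1$ cuts per bundle. Hertrich et al. [12] obtained such models of size $p^{O(n^2)}$ for functions with $p$ affine components, and the least possible number of cuts per bundle is studied in [12,14]. Decompositions into two maxima with few pieces are the subject of [3]. Representations of polynomial size in the number of convex pieces are given in [6], but they use nested maxima.

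As for lower bounds, a function with exponentially many breakpoints on a line has no small model, see [1]. A counting argument in [2] shows that some matroid polytopes are hard even for differences of two linear programs. Neither argument applies to a maximum of a few small concave functions. Such a function has few breakpoints on every line, and by (3) it is a difference of two small linear programs.

In this paper we prove three main results.

- $K(f)$ lies between the square root and the square of the cost of a signed polyhedral description of $\nabla f$ (Theorem 1). Hence every function with $q$ convex polyhedral pieces having disjoint interiors has an exact model of size at most $q^3$, in any dimension. The Lipschitz constants of its components exceed that of $f$ by a polynomial factor at most (Corollary 1).
- An explicit maximum of $s$ concave functions, with at most three terms each, needs $2^{s-1}$ cuts, even locally. Inclusion–exclusion is therefore optimal for it up to the factor $3s-2$ (Theorem 2).
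- At a fixed relative first-order accuracy $\eta\le1/3$, the worst-case dependence on $s$ becomes $2^{\Theta(\sqrt s)}$ (Theorem 4).

The lower bounds place no restriction on the number of bundles, on the directions of the cuts, or on the magnitude of their coefficients. They concern the size of models, not the cost of finding a critical point. The two-maxima problem of [3] is not addressed here.

Section 2 collects the tools. The decomposition algorithm is given in Sect. 3. Lower bounds for exact models are proved in Sect. 4, and approximate models are treated in Sect. 5. Section 6 concludes.

## 2 Some preliminary results

For $z\in\{0,1\}^n$ we write $|z|=\sum_jz_j$, and we identify $z$ with a subset of $\{1,\dots,n\}$. A *conjunction* is a function

$$C(z)=\prod_{j\in A}z_j\prod_{j\in B}(1-z_j),\qquad A\cap B=\emptyset. \tag{4}$$

Its factors are its positive and negative *literals*. The constant $1$ is a conjunction.

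The next lemma turns a model, whatever its cuts, into a combinatorial object. It is a lexicographic perturbation argument. Related flags are used in [14] to bound the number of cuts in a single bundle. For $z\in\{0,1\}^{n-1}$ and $0<\delta<1$, let

$$x^\delta(z)=\big((2z_1-1)\delta,\ (2z_2-1)\delta^2,\ \dots,\ (2z_{n-1}-1)\delta^{n-1},\ \delta^n\big).$$

The coordinates of this point are distinct, and the $j$th exceeds the last one exactly when $z_j=1$.

**Lemma 1** *Let $M$ be a model of size $K$. For all sufficiently small $\delta$, $M$ is differentiable at every $x^\delta(z)$, and $z\mapsto\partial_nM(x^\delta(z))$ is a linear combination of at most $K$ conjunctions.*

*Proof* Delete repeated cuts within each bundle. The difference of two cuts of a bundle is then a nonzero affine function $a_0+\sum_ja_jx_j$. For small $\delta$, its value at $x^\delta(z)$ is nonzero and has the sign of the first term with a nonzero coefficient. This sign is either constant in $z$ or determined by one bit.

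Each bundle thus has a unique maximal cut at $x^\delta(z)$. The set of $z$ for which a given cut is maximal is defined by conditions on single bits, so its indicator $C_{rj}$ is zero or a conjunction. Finally,

$$\partial_nM(x^\delta(z))=\sum_{r,j}\sigma_r\,(\partial_n\ell_{rj})\,C_{rj}(z).\qquad\square$$

We also use the Lovász extension [17] of a function $\varphi:\{0,1\}^n\to\mathbb R$. Given $y\in\mathbb R^n$, order its coordinates as $y_{i_1}\ge\dots\ge y_{i_n}$, let $S_j=\{i_1,\dots,i_j\}$ and $S_0=\emptyset$, and set

$$\hat\varphi(y)=\sum_{j=1}^n\big(\varphi(S_j)-\varphi(S_{j-1})\big)\,y_{i_j}.$$

The function $\hat\varphi$ is continuous and piecewise affine, and it depends linearly on $\varphi$. Constants extend to $0$. The monomial $\prod_{j\in A}z_j$, with $A\neq\emptyset$, extends to $\min_{j\in A}y_j$, and $\mathrm{OR}(z)=1-\prod_j(1-z_j)$ extends to $\max_jy_j$.

Let $V(\varphi)$ be the largest value of $\sum_j|\varphi(S_j)-\varphi(S_{j-1})|$ over all orderings. It bounds the $\ell_1$ norm of every gradient of $\hat\varphi$, so

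$$|\hat\varphi(y)-\hat\varphi(y')|\le V(\varphi)\,\|y-y'\|_\infty. \tag{5}$$

The following published results are needed only in Sect. 5.

**Proposition 1**

1. (Nisan and Szegedy [18]) *A real polynomial within $1/3$ of $\mathrm{OR}$ on $\{0,1\}^h$ has degree at least $\sqrt{h/6}$.*
2. (Paturi [20]) *There is $c_0>0$ such that a real polynomial within $1/3$ of the indicator of $\{|z|\le b\}$ on $\{0,1\}^{2b}$ has degree at least $c_0b$.*
3. (Håstad [11], see [19, Sect. 4.4]) *Consider a Boolean formula in conjunctive normal form (CNF) whose clauses have at most $w$ literals. Independently leave each variable free with probability $\rho$, and otherwise give it a uniform random value. The restricted function has decision-tree depth at least $D$ with probability at most $(5\rho w)^D$.*

A function with a decision tree of depth $D$ is a polynomial of degree at most $D$.

## 3 The decomposition algorithm

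**Definition 2** A *signed description* of a continuous piecewise-affine function $f$ is an identity

$$\nabla f=\sum_{i=1}^q g_i\,\mathbf 1_{P_i}\quad\text{almost everywhere}, \tag{6}$$

where $q\ge1$, $g_i\in\mathbb R^n$, and $P_i$ is defined by $m_i\ge0$ inequalities $a^\top x\le b$ with $a\ne0$. Its cost is $\sum_i(m_i+1)$, and $\pi(f)$ denotes the least cost.

The polyhedra may overlap, and the individual terms of (6) need not be gradients. To obtain convex functions from them, we integrate along a generic direction and use the fact that the length of a chord of a polyhedron is a difference of two maxima. Sweeping in a generic direction is a classical device in volume computation, see [15].

**Algorithm 1** (Input: $f$ and a signed description (6).)

1. Choose $v\in\mathbb R^n$ with $a^\top v\ne0$ for all the inequalities, and set $c_i=g_i^\top v$.
2. Associate with each inequality the affine function $\tau(x)=(b-a^\top x)/(a^\top v)$. Let $E_i$ and $X_i$ collect the functions $\tau$ of $P_i$ with $a^\top v<0$ and $a^\top v>0$, respectively. Set $I=\{i:X_i=\emptyset\}$.
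3. For $i\in I$, set $\alpha_i=\max\{\tau:\tau\in E_i\cup\{0\}\}$.
4. For $i\notin I$, set $\gamma_i=\max\{\tau-\tau':\tau\in E_i\cup\{0\},\ \tau'\in X_i\}$.
5. Return
$$M=\ell+\sum_{i\in I}c_i\alpha_i+\sum_{i\notin I}c_i\big(\gamma_i-\max\{0,\gamma_i\}\big), \tag{7}$$
where $\ell$ is the affine function with gradient $\sum_{i\in I}g_i$ for which $M(0)=f(0)$.

**Lemma 2** *The function (7) equals $f$, and it is a model of size at most $\sum_i(m_i+1)^2$.*

*Proof* The point $x+tv$ belongs to $P_i$ if and only if $t\ge\tau(x)$ for all $\tau\in E_i$ and $t\le\tau'(x)$ for all $\tau'\in X_i$. Hence

$$\int_0^\infty\big(\mathbf 1_{P_i}(x+tv)-1\big)\,dt=-\alpha_i(x)\qquad(i\in I), \tag{8}$$

$$\int_0^\infty\mathbf 1_{P_i}(x+tv)\,dt=\max\{0,-\gamma_i(x)\}=\max\{0,\gamma_i(x)\}-\gamma_i(x)\qquad(i\notin I). \tag{9}$$

Let $\Omega$ be the open convex set on which all the functions defined at step 2 are negative. Since $\tau(x+tv)=\tau(x)-t$, every ray with direction $v$ eventually stays in $\Omega$. A point of $\Omega$ belongs to $P_i$ exactly when $i\in I$. By (6), $f$ therefore agrees on $\Omega$ with an affine function $\ell_\infty$ of gradient $\sum_{i\in I}g_i$.

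By Fubini's theorem, for almost every $x$ the identity (6) holds at almost every point of the ray from $x$. Integrating the derivative of $f-\ell_\infty$ along such a ray gives

$$f(x)-\ell_\infty(x)=-\sum_{i\in I}c_i\int_0^\infty\big(\mathbf 1_{P_i}(x+tv)-1\big)dt-\sum_{i\notin I}c_i\int_0^\infty\mathbf 1_{P_i}(x+tv)\,dt.$$

Now substitute (8) and (9). Both sides are continuous, so they agree everywhere. It follows that $\ell=\ell_\infty$ and $M=f$.

The factors $|c_i|$ can be moved inside the maxima, and $\ell$ can be absorbed into any one of them. An index $i\in I$ contributes at most $m_i+1$ cuts. An index $i\notin I$ has $m_i\ge1$ and contributes at most

$$2(|E_i|+1)|X_i|+1\le\tfrac12(m_i+1)^2+1\le(m_i+1)^2$$

cuts. $\square$

**Theorem 1** *Every continuous piecewise-affine function $f:\mathbb R^n\to\mathbb R$ satisfies*

$$\sqrt{\pi(f)}\le K(f)\le\pi(f)^2.$$

*Proof* The upper bound follows from Lemma 2.

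For the lower bound, take a model (2) of $f$ of least size. The cuts in each bundle have distinct gradients, since otherwise one could be deleted. The set $P_{rj}$ on which $\ell_{rj}$ is maximal in its bundle is defined by $|J_r|-1$ inequalities. Outside finitely many hyperplanes,

$$\nabla f=\sum_{r,j}\sigma_r\nabla\ell_{rj}\,\mathbf 1_{P_{rj}}.$$

This description has cost $\sum_r|J_r|^2\le K(f)^2$. $\square$

**Corollary 1** *Let $\mathbb R^n$ be the union of $q$ full-dimensional convex polyhedra with disjoint interiors, and let $f$ be $L$-Lipschitz and affine on each of them. Then $f=f_1-f_2$, where each component is a sum of at most $q$ maxima of affine functions, there are at most $q^3$ cuts in all, and both components are $9q^3\sqrt n\,L$-Lipschitz.*

*Proof* For $j\ne i$, separate $P_i$ from $P_j$ by a hyperplane, and let $Q_i\supseteq P_i$ be the intersection of the resulting $q-1$ halfspaces. An interior point of $Q_i$ lies in no $P_j$ with $j\ne i$, so it lies in $P_i$. Hence $Q_i=P_i$.

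We thus have a description (6) with $m_i\le q-1$ and $\|g_i\|\le L$, and Lemma 2 gives at most $q^3$ cuts. Each index contributes at most one maximum of each sign to (7).

Choose $v$ as a standard Gaussian vector. For each of the fewer than $q^2$ normals $a$, the event $|a^\top v|<\|a\|/(2q^2)$ has probability less than $1/(2q^2)$. The event $\|v\|>2\sqrt n$ has probability at most $1/4$. Some $v$ avoids all these events, and for it $\|\nabla(c_i\tau)\|\le4q^2\sqrt nL$. Each weighted maximum in (7) is then $8q^2\sqrt nL$-Lipschitz, while $\|\nabla\ell\|\le qL$. $\square$

The polyhedra in Corollary 1 need not meet face to face.

## 4 Exact models

By Theorem 1, inclusion–exclusion of any kind on the gradient can be converted into a model. We now show that for maxima of concave functions the most obvious kind is essentially the best. For $s\ge2$ and $n=3s-2$, define

$$F_s(x,t)=\max\Big\{t,\ \max_{1\le i\le s-1}\min\{x_{i1},x_{i2},x_{i3}\}\Big\},$$

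where $t$ is the last coordinate. Splitting $z\in\{0,1\}^{n-1}$ into blocks $z_i\in\{0,1\}^3$, we have

$$\partial_nF_s(x^\delta(z))=\prod_{i=1}^{s-1}N(z_i),\qquad N(y)=1-y_1y_2y_3. \tag{10}$$

**Theorem 2**

1. *Let $f=\max\{h_1,\dots,h_s\}$, where the $h_i$ are minima of affine functions, with $p$ terms in all. Then $K(f)\le p\,2^{s-1}$.*
2. *Every model that agrees with $F_s$ in a neighborhood of the origin has size at least $2^{s-1}$.*

*Proof* (1) Use the identity

$$\max_ih_i=\sum_{S\ne\emptyset}(-1)^{|S|+1}\min_{i\in S}h_i.$$

Each minimum on the right is the negative of one bundle, and each affine term occurs $2^{s-1}$ times.

(2) Let the model have size $K$. By Lemma 1 and (10),

$$\prod_{i=1}^{s-1}N(z_i)=\sum_{\kappa=1}^{K}\lambda_\kappa\prod_{i=1}^{s-1}C_{\kappa i}(z_i), \tag{11}$$

where the $C_{\kappa i}$ are conjunctions on $\{0,1\}^3$.

Let $e=(1,1,1)$, and define a random linear functional $\Lambda$ on functions $u:\{0,1\}^3\to\mathbb R$ as follows.

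- With probability $1/2$, $\Lambda u=u(y)$, where $y$ is uniform among the seven points other than $e$.
- With probability $1/2$, $\Lambda u=u(e-e_j)-u(e)$, where $e_j$ is a uniformly chosen coordinate vector.

In all cases $\Lambda N=1$. We claim that every conjunction $C$ satisfies $\Pr(\Lambda C\ne0)\le1/2$. If $C$ has $w$ positive literals and no negative one, this probability is

$$\frac12\Big(\frac{2^{3-w}-1}{7}+\frac w3\Big),$$

which equals $\frac12,\frac8{21},\frac{17}{42},\frac12$ for $w=0,1,2,3$. If $C$ has a negative literal, it is nonzero at no more than four points, it vanishes at $e$, and it is nonzero at no more than one point $e-e_j$. The probability is then at most $\frac12(\frac47+\frac13)<\frac12$. This proves the claim.

Apply independent copies of $\Lambda$ to the $s-1$ blocks in (11). The left-hand side always becomes $1$, so some term on the right must remain nonzero. Each term does so with probability at most $2^{-(s-1)}$. Hence $K2^{-(s-1)}\ge1$. $\square$

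Convexity of $f$ does not remove the difficulty. Let $T_k(x)$ be the sum of the $k$ largest coordinates of $x\in\mathbb R^n$. It is a maximum of $\binom nk$ linear functions.

**Theorem 3** *For $1\le k\le n$, every model that agrees with $T_k$ in a neighborhood of the origin has size at least $4^{-(k-1)}\binom{n-1}{k-1}$.*

*Proof* The derivative $\partial_nT_k(x^\delta(z))$ is the indicator of $\{|z|\le k-1\}$. Associate with a function $u$ on $\{0,1\}^{n-1}$ the matrix $(u(S\cup S'))_{S,S'}$, indexed by the sets of cardinality $k-1$. For our indicator this is the identity matrix of order $\binom{n-1}{k-1}$.

For the conjunction (4), the matrix is zero if $|A|>2(k-1)$. Otherwise its nonzero rows are determined by $S\cap A$, so its rank is at most $4^{k-1}$. Lemma 1 and the subadditivity of rank give the result. $\square$

**Remark 1** Both functions arise in DC programming. The $\ell_\infty$ clustering cost of a single data point at the origin of $\mathbb R^3$, with centers $y_1,\dots,y_s$, is $\min_i\|y_i\|_\infty$. For $y_i=e-x_i$, $i<s$, and $y_s=(1-t,0,0)$, it equals $1-F_s(x,t)$ near $(x,t)=0$. The largest-$k$ norm used in sparse optimization [10] equals $k+T_k(x)$ at $(1,\dots,1)+x$ for small $x$.

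**Remark 2** The lower bounds of Theorems 2 and 3 remain true if the cuts are replaced by arbitrary functions differentiable at the origin. Indeed, the directional derivative at the origin of such an expression is a model of no larger size, and $F_s$ and $T_k$ equal their own directional derivatives there.

For Lovász extensions, Lemma 1 loses only a polynomial factor. Let $\operatorname{sp}(\varphi)$ be the least number of conjunctions of which $\varphi$ is a linear combination. This quantity is studied in [5] as generalized sparsity.

**Proposition 2** *If $\varphi:\{0,1\}^n\to\mathbb R$ is nonzero and $\varphi(0)=0$, then*

$$\operatorname{sp}(\varphi)/n\le K(\hat\varphi)\le n^2\operatorname{sp}(\varphi).$$

*Proof* Let $D_j\varphi(z)$ be the change in $\varphi$ when $z_j$ goes from $0$ to $1$. Since $\partial_n\hat\varphi(x^\delta(z))=D_n\varphi(z)$, Lemma 1 gives $\operatorname{sp}(D_n\varphi)\le K(\hat\varphi)$. By permuting coordinates, the same holds for every $D_j\varphi$. The lower bound follows from

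$$\varphi(z)=\sum_jz_j\,D_j\varphi(z_1,\dots,z_{j-1},0,\dots,0).$$

For the upper bound, consider the conjunction (4). If $A$ or $B$ is empty, its extension is $0$, $\min_{j\in A}y_j$ or $-\max_{j\in B}y_j$. Otherwise it is $\max\{0,\gamma\}-\gamma$, where $\gamma(y)=\max_{i\in A,\,j\in B}(y_j-y_i)$. In each case $n^2$ cuts suffice. $\square$

## 5 Approximation properties

A model used to test stationarity should approximate slopes. We say that $M$ is an *$\eta$-model* of $f$ on an open set $U$ if $f-M$ is $\eta$-Lipschitz on $U$. In that case, at a point $x\in U$ where $M$ has no descent direction, we have $f'(x;d)\ge-\eta\|d\|$ for all $d$.

The next lemma is a version of the approximate inclusion–exclusion of Linial and Nisan [16]. Because of (5), we must control the variation of the error, and not only its magnitude. The sampling step follows the idea of [4].

**Lemma 3** *For $s\ge2$ and $0<\eta\le1$ there is a polynomial $\varphi$ on $\{0,1\}^s$ with $2^{O(\sqrt s\log(2/\eta))}$ monomials and $V(\mathrm{OR}-\varphi)\le\eta$.*

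*Proof* Let $d=\lceil2\sqrt s\rceil$, let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, and define the polynomial

$$P(u)=\frac{1-\mathcal T_d(1-2u)}{2d^2u}.$$

Then $P(0)=1$ and $P(\sin^2\theta)=\sin^2(d\theta)/(d^2\sin^2\theta)$. On $[1/s,1]$ we have $0\le P\le1/4$, and the total variation of $P$ is at most

$$\int_{\arcsin(1/\sqrt s)}^{\pi/2}\Big(\frac1{d\sin^2\theta}+\frac{2\cos\theta}{d^2\sin^3\theta}\Big)\mathrm d\theta\le\frac{\sqrt s}d+\frac s{d^2}\le\frac34.$$

Let $b=\lceil\log_2(4/\eta)\rceil$ and $\psi(z)=P(|z|/s)^b$. The function $\mathrm{OR}-(1-\psi)$ vanishes at $z=0$ and equals $\psi$ elsewhere. Therefore

$$V\big(\mathrm{OR}-(1-\psi)\big)\le4^{-b}+\tfrac34\,b\,4^{1-b}=(3b+1)4^{-b}\le2^{1-b}\le\eta/2.$$

By the Chebyshev recurrence, the absolute values of the coefficients of $\mathcal T_d(1-2u)$ sum to at most $7^d$, and the same then holds for $P$. This sum is submultiplicative, and it does not increase when we substitute $u=\sum_jz_j/s$ and reduce by $z_j^2=z_j$. Thus

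$$\psi=\sum_S\lambda_S\prod_{j\in S}z_j,\qquad W:=\sum_S|\lambda_S|\le7^{bd}.$$

Draw $m=\lceil32s^2(s+1)W^2/\eta^2\rceil$ independent sets $S$ with probabilities $|\lambda_S|/W$. Let $\tilde\psi$ be the average of the corresponding functions $W\operatorname{sign}(\lambda_S)\prod_{j\in S}z_j$. By Hoeffding's inequality, for each $z$,

$$\Pr\big(|\tilde\psi(z)-\psi(z)|>\eta/(4s)\big)\le2\exp(-(s+1))<2^{-s}.$$

Some sample therefore has error at most $\eta/(4s)$ at all $2^s$ points, which gives $V(\tilde\psi-\psi)\le\eta/2$. Take $\varphi=1-\tilde\psi$. $\square$

The matching lower bound passes from sparsity to degree by a random restriction, a technique applied to sums of conjunctions in [5].

**Theorem 4**

1. *Let $f=\max\{h_1,\dots,h_s\}$, $s\ge2$, where the $h_i$ are minima of $L$-Lipschitz affine functions, with $p$ terms in all. For $0<\eta\le1$, $f$ has an $\eta L$-model on $\mathbb R^n$ of size $p\,2^{O(\sqrt s\log(2/\eta))}$.*
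2. *Every $\frac13$-model of $F_s$ on a neighborhood of the origin has size at least $\frac12(10/7)^{\sqrt{(s-1)/12}}$.*

*Proof* (1) Take $\varphi$ from Lemma 3 and set $M=\hat\varphi(h_1,\dots,h_s)$. Each nonconstant monomial contributes a multiple of some $\min_{i\in S}h_i$, hence at most $p$ cuts. The difference $f-M$ is the Lovász extension of $\mathrm{OR}-\varphi$ evaluated at $(h_1,\dots,h_s)$. By (5), it is $\eta L$-Lipschitz.

(2) Let the model have size $K$. By Lemma 1, a linear combination $Q$ of at most $K$ conjunctions is within $1/3$ of the function (10).

Restrict the blocks independently. With probability $1/2$, fix the block at a uniform point other than $e$. Otherwise, leave one uniformly chosen bit free and set the other two to $1$. The function (10) becomes $1-\mathrm{OR}$ in the $h$ free bits, and $h\ge(s-1)/2$ with probability at least $1/2$.

For a given conjunction, let $Y=0$ if the restriction makes it identically zero, and let $Y=(10/7)^w$ if it survives with $w$ literals. Then $Y$ is a product of independent factors, one per block. A block containing no literal contributes $1$. Any other block contributes a factor with expectation at most

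$$\frac12\cdot\frac47+\frac12\cdot\frac{10}7=1.$$

By Markov's inequality, the conjunction survives with at least $D$ literals with probability at most $(7/10)^D$.

Set $D=\sqrt{(s-1)/12}$. If $K(7/10)^D<1/2$, some restriction has $h\ge(s-1)/2$ and leaves $Q$ with degree less than $D\le\sqrt{h/6}$. This contradicts Proposition 1(1), applied to $1-Q$. $\square$

Lemma 1 gives no information when only function values are approximated, because $\delta$ depends on the model. For $T_k$ we can still obtain a bound at high accuracy, by replacing the lexicographic points with a random grid.

**Theorem 5** *There is $c>0$ such that, for all sufficiently large $n=2\nu+1$, every model $M$ with $|M-T_{\nu+1}|\le2^{-\sqrt n}$ on $[-1,1]^n$ has size greater than $2^{c\sqrt n}$.*

*Proof* Fix $0<c<1/20$ with $c^2<c_0/480$, and suppose that $M$ has size $K\le2^{c\sqrt n}$. Set $\delta=2^{-\sqrt n/2}$ and $w=\lceil3c\sqrt n\rceil$.

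*A random grid.* Group the first $2\nu$ coordinates into pairs. Independently for each pair, with probability $1/2$ fix it at $(u,-u')$, where $u$ and $u'$ are independent and uniform on $[1/2,1]$. The coordinates of the other pairs are free and take the values $(2z_j-1)\delta$, with $z_j\in\{0,1\}$. The last coordinate takes the values $0$ and $\delta/2$.

Let $G(x)=a_0+\sum_ja_jx_j$ be a difference of two cuts, and order the indices $1,\dots,2\nu$ by nonincreasing $|a_j|$. The first $2w$ indices meet at least $w$ pairs. Except with probability at most $2^{-w}$, the first fixed index $j^*$ is therefore among them.

Obtain $G'$ from $G$ by deleting the terms of the free indices that follow $j^*$. On the grid, $|G-G'|\le n\delta|a_{j^*}|$, and $G'$ depends only on $x_n$ and on at most $2w-1$ bits. If $a_{j^*}=0$, then $G=G'$. Otherwise, condition on all the random choices except the value of $x_{j^*}$. Each of the at most $4^w$ values of $G'$ lies within $n\delta|a_{j^*}|$ of zero with probability at most $4n\delta$. If none does, $G$ and $G'$ have the same sign on the whole grid.

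Summed over all differences of cuts, the probability of failure is at most

$$K^2\big(2^{-w}+4^{w+1}n\delta\big)=o(1).$$

We can thus fix a grid with $h\ge\nu/4$ free pairs on which, for each value of $x_n$, every comparison of two cuts depends on fewer than $2w$ bits.

*A difference quotient.* For each value of $x_n$, the condition that a given cut is the first maximal one in its bundle is now a CNF formula with clauses of at most $2w$ literals. Let $Q(z)$ be the difference quotient of $M$ between $x_n=0$ and $x_n=\delta/2$. It is a sum of at most $2K$ terms, each the product of such a formula and a polynomial of degree at most one.

Exactly $\nu-h+|z|$ of the first $2\nu$ coordinates are positive. The corresponding quotient of $T_{\nu+1}$ is therefore the indicator of $\{|z|\le h\}$. It differs from $Q$ by at most $4\cdot2^{-\sqrt n}/\delta=4\delta\le1/3$.

*Reduction of the degree.* Let $b=\lfloor h/(20w)\rfloor$, and apply the restriction of Proposition 1(3), with $\rho=b/h$, to the $2h$ bits. The expected numbers of free bits, zeros and ones are the integers $2b$, $h-b$ and $h-b$. This triple is a mode of the multinomial distribution. There are at most $n^2$ possible triples, so it has probability at least $n^{-2}$.

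Put $D=\lceil\log_2(4Kn^2)\rceil$. Since $5\rho\cdot2w\le1/2$, the probability that one of the formulas has decision-tree depth at least $D$ is at most $2K2^{-D}<n^{-2}$. Hence some restriction has the expected counts and turns $Q$ into a polynomial of degree at most $D$. This polynomial is within $1/3$ of the indicator of $\{|z|\le b\}$ on $\{0,1\}^{2b}$. Proposition 1(2) gives

$$c\sqrt n+O(\log n)\ge D\ge c_0b\ge(1-o(1))\frac{c_0\sqrt n}{480\,c},$$

which contradicts the choice of $c$. $\square$

## 6 Conclusions

The least number of cuts in an exact disaggregate DC model is determined, up to a square, by the signed polyhedral descriptions of the gradient. Functions with few convex pieces having disjoint interiors therefore admit explicit models of polynomial size in every dimension. Maxima of concave functions are exponentially more expressive. In the worst case, and up to a factor equal to the number of affine terms, $s$ concave functions cost $2^{s-1}$ cuts for an exact model and $2^{\Theta(\sqrt s)}$ cuts at a fixed relative first-order accuracy $\eta\le1/3$.

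We do not know whether the exponent $3$ in Corollary 1 is optimal. Our lower bound for the approximation of function values applies only to $T_k$ with $k=(n+1)/2$, at accuracy $2^{-\sqrt n}$. Whether comparable bounds hold at constant uniform accuracy on the cube is left open.
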